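\documentclass[conference]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{\mathcal{E}}}
\newcommand{\cn}[1]{\|#1\|_{\mathcal{E}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{e}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\hD}{\hat{\bm{\Delta}}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Over-the-Air Federated Learning with Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Ayg\"un, Kazemi, G\"und\"uz and Duman for over-the-air (OTA) federated learning (FL) with energy harvesting devices. The theorem is false as stated: it can fail when the path losses differ or when energy is scarce. We give a short, self-contained proof of a corrected bound for all path losses and arrival rates, using one Gaussian identity, one telescoping sum and a lower bound on the mean aggregation weights. For equal path losses and at least one active device per round on average, we recover the original bound, except that one coefficient $\tau-1$ becomes $\tau$, the number of local steps. We also give three conditions, each of which removes this exception.
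\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air aggregation, energy harvesting, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) lets mobile devices (MDs) train a common model while their data stay local. Each MD runs stochastic gradient descent (SGD), and a parameter server (PS) averages the resulting updates \cite{mcmahan}. With over-the-air (OTA) aggregation, the wireless channel itself forms the sum. If the MDs live on harvested energy, only a random subset of them contributes to each sum.

Earlier analyses cover OTA aggregation with blind transmitters and full participation \cite{amiri}, unbiased SGD with energy harvesting over ideal links \cite{guler}, convex FL under random availability \cite{rahimi}, and the bias caused by unequal path losses \cite{abrar}. Ayg\"un \emph{et al.} \cite{aygun} combine OTA aggregation with energy harvesting. Their proof compares the received model with an auxiliary error-free one and uses six lemmas. Four of them treat the signal, interference and noise terms, and the other two are referred to \cite{amiri} and \cite{hotafl}. The later works \cite{bagci25,bagci26} study uniform weights and identically distributed channels, with extra terms for partial participation. The proof in \cite{bagci25} keeps the same decomposition and adds a second auxiliary model.

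The two borrowed lemmas, however, presuppose an unbiased aggregate. In \cite{aygun} the received updates are weighted by the path losses, some rounds are empty, and the aggregation weights are correlated with the current model. The first two effects yield counterexamples to \cite[Theorem~1]{aygun}, so that statement cannot be proved in its full generality.

We prove a corrected bound for the same algorithm by a more direct route. There is no auxiliary model, the received signal is never split into parts, and smoothness is not used. The local steps are handled one MD at a time, by the telescoping argument that Nedi\'c and Bertsekas use for incremental subgradient methods \cite{nedic}. The bound of \cite{aygun} then follows, in the form given in Corollary~\ref{cor}.

Sections~\ref{sec:model} and \ref{sec:ota} recall the model and the aggregation scheme. Section~\ref{sec:conv} contains the proof, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:concl} our conclusions.

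\section{System Model}\label{sec:model}
\subsection{FL Setup}
There are $M$ MDs, each holding a fraction $p=1/M$ of the data, and a PS with $K$ antennas. The objective is $F=\frac1M\sum_m F_m$, where $F_m:\mathbb{R}^{2N}\to\mathbb{R}$ is the loss of MD $m$. The initial model $\bt(0)$ and the learning rates $\eta(t)$ are deterministic. In round $t\ge0$, MD $m$ starts from $\bt_m^1(t)=\bt(t)$ and computes
\begin{equation}
\bt_m^{i+1}(t)=\bt_m^i(t)-\eta(t)\bm{g}_m^i(t),\qquad 1\le i\le\tau,
\end{equation}
where $\bm{g}_m^i(t)$ is an unbiased estimate of $\nabla F_m(\bt_m^i(t))$ from a fresh batch. Its update is $\bD_m(t)=\bt_m^{\tau+1}(t)-\bt(t)$. For the analysis, we define these quantities for idle MDs as well.

\subsection{Energy Harvesting Devices}
The energy arrivals $E_m(t)$ are independent Bernoulli variables with mean $\alpha\in(0,1]$, and the active set is $\cS_t=\{m:E_m(t)=1\}$. The cooldown multiplier $c_m(t)\ge1$ is the time since the last arrival at MD $m$ before round $t$, with $c_m(0)=1$. It is a geometric variable truncated at $t+1$, so $\E[c_m(t)]\le1/\alpha$.

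\section{OTA FL with Energy Harvesting}\label{sec:ota}
Identify $\mathbb{R}^{2N}$ with $\mathbb{C}^N$. An active MD scales its update by $C_m(t)=pc_m(t)$, and antenna $k$ observes
\begin{equation}
\bm{y}_k(t)=\sum_{m\in\cS_t}C_m(t)\,\bm{h}_{m,k}(t)\circ\bD_m(t)+\bm{z}_k(t),
\end{equation}
where $\circ$ is the entrywise product. The entries of $\bm{h}_{m,k}(t)$ are $\mathcal{CN}(0,\beta_m\sigma_h^2)$ with $\beta_m>0$, and those of $\bm{z}_k(t)$ are $\mathcal{CN}(0,\sigma_z^2)$. All these entries, the batches and the arrivals are independent. With $C(t)=\sum_{m\in\cS_t}C_m(t)\ge p|\cS_t|$, the PS forms
\begin{equation}\label{eq:est}
\hD(t)=\frac{1}{KC(t)\sigma_h^2\bar\beta}\sum_{k=1}^K\Big(\sum_{m\in\cS_t}\bm{h}_{m,k}(t)\Big)^{*}\circ\bm{y}_k(t)
\end{equation}
and sets $\bt(t+1)=\bt(t)+\hD(t)$.

Two details are left open in \cite{aygun}. First, we put $\hD(t)=\bm0$ when $\cS_t$ is empty. Second, we allow any constant $\bar\beta\ge\frac1M\sum_m\beta_m$. This covers both the average of the $\beta_m$ and their sum, which is used in \cite{hotafl}. We write
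\begin{gather*}
b_m=\frac{\beta_m}{\bar\beta},\qquad B_t=\sum_{m\in\cS_t}b_m,\qquad
\nu=\frac{\sigma_z^2N}{p^2K\sigma_h^2\bar\beta},
\end{gather*}
and let $w_m(t)=C_m(t)/C(t)$ for $m\in\cS_t$ and $w_m(t)=0$ otherwise. The weights have identical distributions and sum to at most one. Hence
\begin{equation}\label{eq:sym}
\E[w_m(t)]\le\frac1M,\qquad \E\Big[\sum_m b_mw_m(t)\Big]\le1.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
Let $\bt^*$ minimize $F$, and put $\be(t)=\bt(t)-\bt^*$ and $D(t)=\E\|\be(t)\|^2$. With $\Gamma_m=F_m(\bt^*)-\min F_m\ge0$, the dataset bias is $\Gamma=\frac1M\sum_m\Gamma_m$. We write $\Ec$ for expectation given the whole arrival process, and $\cn{\bm{x}}=(\Ec\|\bm{x}\|^2)^{1/2}$.

\begin{assumption}\label{as:G}
$\cn{\bm{g}_m^i(t)}\le G$ for all $m$, $i$ and $t$.
\end{assumption}
\begin{assumption}\label{as:mu}
Every $F_m$ is differentiable and $\mu$-strongly convex, with $\mu>0$.
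\end{assumption}

Both follow from the assumptions of \cite{aygun}. We bound the gradients only in mean square along the iterates, since a bound at every point of $\mathbb{R}^{2N}$ would contradict strong convexity \cite{nguyen} and make any such theorem vacuous.

\begin{theorem}\label{thm}
If $0\le\eta(t)\le\frac1{\tau\mu}$ for all $t$, then
\begin{equation}\label{eq:main}
D(t)\le D(0)\prod_{a=0}^{t-1}X_0(a)+\sum_{s=0}^{t-1}Y_0(s)\prod_{a=s+1}^{t-1}X_0(a),
\end{equation}
where $X_0(a)=1-\rho\mu\tau\eta(a)$ and
\begin{align*}
Y_0(a)&=V(a)+\tau(2\tau-1)\eta^2(a)G^2+2\delta\tau\eta(a)\Gamma,\\
V(a)&=\tau^2\eta^2(a)G^2\Big(\frac1{M\alpha}+\frac1K\Big)\E[B_a^2]+\nu\E[B_a],
\end{align*}
with $\rho=b_{\min}\min\{1,M\alpha\}$ and $\delta=b_{\max}-\frac{b_{\min}M\alpha}{M+1-\alpha}$.
\end{theorem}

\begin{IEEEproof}
Fix a round and omit the argument $t$ where possible. Assumption~\ref{as:G}, with the triangle and Jensen inequalities, gives
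\begin{equation}\label{eq:basic}
\begin{gathered}
\cn{\bt_m^i-\bt}\le(i-1)\eta G,\\
\cn{\nabla F_m(\bt)}\le G,\qquad \mu\cn{\be}\le G,
\end{gathered}
\end{equation}
where the last bound uses $\mu\|\be\|\le\|\nabla F(\bt)\|$. We expand
\begin{equation}\label{eq:expand}
D(t+1)=D(t)+2\E\langle\be,\hD\rangle+\E\|\hD\|^2
\end{equation}
and define the convex functions
\begin{align*}
\psi_m(\bm{x})&=F_m(\bm{x})-F_m(\bt^*),\\
\phi_m(\bm{x})&=\psi_m(\bm{x})+\tfrac\mu2\|\bm{x}-\bt^*\|^2.
\end{align*}
The next three lemmas treat the channel, a single MD, and the weights.

\begin{lemma}\label{lem:ch}
Given the arrivals, $\bt$ and the local updates, the estimate $\hD$ in a nonempty round has mean $\sum_m b_mw_m\bD_m$ and total variance
\begin{equation}\label{eq:var}
\frac{B_t}{K}\sum_m b_mw_m^2\|\bD_m\|^2+\frac{\nu p^2B_t}{C^2}.
\end{equation}
Consequently, $\E\|\hD\|^2\le V(t)$.
\end{lemma}
\begin{IEEEproof}
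The calculation is in Appendix~\ref{app:ch}.
\end{IEEEproof}

\begin{lemma}\label{lem:loc}
For every $m$,
\[
2\Ec\langle\be,\bD_m\rangle\le-2\tau\eta\,\Ec\phi_m(\bt)+\tau(2\tau-1)\eta^2G^2.
\]
\end{lemma}
\begin{IEEEproof}
Strong convexity gives $\langle\nabla F_m(\bm{x}),\bm{x}-\bt^*\rangle\ge\phi_m(\bm{x})$. Moreover, $\phi_m$ lies above its tangent at $\bt$, and $\cn{\nabla\phi_m(\bt)}\le2G$ by \eqref{eq:basic}. Using these facts in turn,
\begin{align*}
&\cn{\bt_m^{i+1}-\bt^*}^2-\cn{\bt_m^i-\bt^*}^2\\
&\qquad\le-2\eta\,\Ec\phi_m(\bt_m^i)+\eta^2G^2\\
&\qquad\le-2\eta\,\Ec\phi_m(\bt)+(4i-3)\eta^2G^2.
\end{align*}
Sum over $1\le i\le\tau$. The left side telescopes to $2\Ec\langle\be,\bD_m\rangle+\cn{\bD_m}^2$, and $\sum_i(4i-3)=\tau(2\tau-1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:w}
$\E\big[\sum_m b_mw_m\phi_m(\bt)\big]\ge\frac{\rho\mu}{2}D(t)-\delta\Gamma$.
\end{lemma}
\begin{IEEEproof}
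Let $\pi_m$ be the mean of $w_m$ given all earlier rounds, and let $\lambda=\min_m\pi_m$. We may replace $w_m$ by $\pi_m$ in the claim. Write $b_m\pi_m$ as $b_{\min}\lambda$ plus a nonnegative remainder. Since $\sum_m\psi_m(\bt)\ge\frac{M\mu}2\|\be\|^2$ and $\psi_m\ge-\Gamma_m$,
\begin{align}
\sum_m b_m\pi_m\phi_m(\bt)&\ge\frac{\mu b_{\min}}2\Big(\sum_m\pi_m+M\lambda\Big)\|\be\|^2\nonumber\\
&\quad-\sum_m(b_m\pi_m-b_{\min}\lambda)\Gamma_m.\label{eq:split}
\end{align}
We have $\sum_m\pi_m=1-(1-\alpha)^M$. An MD that is active alone has weight one, so $\lambda\ge\alpha(1-\alpha)^{M-1}$. Therefore
\begin{align*}
\sum_m\pi_m+M\lambda&\ge1-(1-\alpha)^{M-1}(1-\alpha-M\alpha)\\
&\ge\min\{1,M\alpha\}.
\end{align*}
Next, Jensen's inequality and $c_m\ge1$ give
\[
\pi_m\ge\frac{\alpha c_m}{c_m+\alpha\sum_{j\ne m}c_j}\ge\frac{\alpha}{1-\alpha+\alpha\sum_jc_j}.
\]
The last expression does not depend on $m$, so a second use of Jensen's inequality yields $\E[\lambda]\ge\alpha/(M+1-\alpha)$. By \eqref{eq:sym}, $\E[b_m\pi_m-b_{\min}\lambda]\le\delta/M$. Now take expectations in \eqref{eq:split}.
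\end{IEEEproof}

The weights are functions of the arrivals. Thus Lemmas~\ref{lem:ch} and \ref{lem:loc}, together with \eqref{eq:sym}, turn \eqref{eq:expand} into
\begin{align}
D(t+1)&\le D(t)-2\tau\eta\,\E\Big[\sum_m b_mw_m\phi_m(\bt)\Big]\nonumber\\
&\quad+\tau(2\tau-1)\eta^2G^2+\E\|\hD\|^2.\label{eq:step}
\end{align}
By Lemmas~\ref{lem:ch} and \ref{lem:w}, the right side is at most $X_0(t)D(t)+Y_0(t)$. Since $\rho\le1$, we have $X_0(t)\ge0$, and induction gives \eqref{eq:main}.
\end{IEEEproof}

The bound in \cite[Theorem~1]{aygun} has the shape of \eqref{eq:main}. Writing $\eta=\eta(a)$, its coefficients are $X(a)=1-\mu\eta(\tau-\eta(\tau-1))$ and
\begin{align*}
Y(a)&=\tau^2\eta^2G^2\sum_{m,m'\in\cS_a}A(m,m')\\
&\quad+\frac{\tau^2\eta^2G^2}{K}\sum_{\substack{m,m'\in\cS_a\\ m\ne m'}}b_mb_{m'}+\nu B_a\\
&\quad+\big(1+\mu(1-\eta)\big)\eta^2G^2\frac{\tau(\tau-1)(2\tau-1)}6\\
&\quad+(\tau^2+\tau-1)\eta^2G^2+2(\tau-1)\eta\Gamma,
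\end{align*}
where $A(m,m')=1-b_m-b_{m'}+\frac{(M\alpha+1)(K+1)}{M\alpha K}b_mb_{m'}$. As $Y(a)$ is random, we average it over the arrivals. We also count rounds from $0$, as in \cite{amiri}, whereas the first product and the sum in \cite{aygun} start at $1$. Section~\ref{sec:ex} shows that both adjustments are needed.

\begin{corollary}\label{cor}
Let $\beta_m=\bar\beta$ for all $m$, $M\alpha\ge1$, and $0\le\eta(t)\le\min\{1,\frac1{\tau\mu}\}$. Then \eqref{eq:main} holds with $X(a)$ in place of $X_0(a)$ and $\E[Y(a)]+2\eta(a)\Gamma$ in place of $Y_0(a)$. The extra term $2\eta(a)\Gamma$ can be omitted under any one of the conditions
\begin{enumerate}
\item[(i)] $\alpha\ge(M+1)/(\tau M+1)$;
\item[(ii)] $\Gamma=0$;
\item[(iii)] $M\alpha^3\ge36(1+\ln M)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Here $\rho=1$, so $0\le X_0(a)\le X(a)$. The identity
\begin{align*}
\sum_{m,m'\in\cS_a}A(m,m')&=(|\cS_a|-B_a)^2\\
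&\quad+\Big(\frac1{M\alpha}+\frac1K+\frac1{M\alpha K}\Big)B_a^2
\end{align*}
shows that $V(a)$ is at most the expected sum of the first and third terms of $Y(a)$. The fourth and fifth terms cover $\tau(2\tau-1)\eta^2G^2$, because
\[
\tau(2\tau-1)=(\tau-1)^2+(\tau^2+\tau-1)
\]
and $(\tau-1)^2\le\sum_{j=0}^{\tau-1}j^2$. Finally, $\delta\le1$, and (i) is equivalent to $\delta\tau\le\tau-1$. This proves everything except case (iii), which is a separate refinement given in Appendix~\ref{app:many}.
\end{IEEEproof}

\noindent\textbf{Remark.} Lemma~\ref{lem:w} and Appendix~\ref{app:many} deal only with the bias that the proof in \cite{aygun} leaves out. When the aggregate is unbiased, that is, $b_m\pi_m=1/M$, the expectation in Lemma~\ref{lem:w} is at least $\mu D(t)$ directly by strong convexity. Lemmas~\ref{lem:ch} and \ref{lem:loc} are then the entire proof. If $F$ is also $L$-smooth, multiplying any of our bounds by $L/2$ bounds $\E[F(\bt(t))]-F(\bt^*)$.

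\section{Counterexamples}\label{sec:ex}
Take $F_m(\bm{x})=\frac12\|\bm{x}-\bm{u}_m\|^2$ with $\|\bm{u}_m\|\le1$, so that $\mu=L=1$. Use exact gradients, $\tau=1$, $\|\bt(0)\|\le1$, a small constant rate $\eta$, and $\sigma_z=\eta$. All other parameters stay fixed as $\eta\to0$.

We first verify Assumption~\ref{as:G}. In a nonempty round, $\omega=\sum_m b_mw_m$ lies in $[b_{\min},b_{\max}]$. By Lemma~\ref{lem:ch}, for $\eta b_{\max}\le1$ the conditional mean of $\bt(t+1)$ is a convex combination of $\bt(t)$ and the $\bm{u}_m$, with weight $1-\eta\omega$ on $\bt(t)$. The variance is at most $\kappa\eta^2(1+\|\bt(t)\|^2)$ for a constant $\kappa$. Hence $\cn{\bt(t)}^2\le4$ implies
\[
\cn{\bt(t+1)}^2\le4-3\eta\omega+5\kappa\eta^2\le4
\]
for small $\eta$. Empty rounds change nothing, so $G=3$ is valid for all $t$.

Now $X(a)=1-\eta$, and $Y(a)=O(\eta^2)$ for every active set. With either starting index, \cite[Theorem~1]{aygun} therefore asserts, uniformly in $t\ge1$, that
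\begin{equation}\label{eq:claim}
D(t)\le(1-\eta)^{t-1}D(0)+O(\eta).
\end{equation}

\subsubsection{Unequal path losses}
Let $M=2$, $\alpha=1$, $\beta_1\ne\beta_2$, and $\bm{u}_1=-\bm{u}_2=\bm{u}$ with $\|\bm{u}\|=1$. Start at $\bt(0)=\bt^*=\bm0$. By Lemma~\ref{lem:ch},
\[
\E\bt(t+1)=\Big(1-\eta\frac{b_1+b_2}2\Big)\E\bt(t)+\eta\frac{b_1-b_2}2\bm{u}.
\]
Thus $\E\bt(t)\to\frac{\beta_1-\beta_2}{\beta_1+\beta_2}\bm{u}$, whatever the value of $\bar\beta$. This limit is nonzero and independent of $\eta$. Since $D(t)\ge\|\E\bt(t)\|^2$, \eqref{eq:claim} fails for small $\eta$ and large $t$.

\subsubsection{Scarce energy}
Let $b_m=1$ and $\bm{u}_m=\bm0$ for all $m$, and $\|\bt(0)\|=1$. Suppose that $q=1-(1-\alpha)^M<1/2$. Then $\E\bt(t)=(1-q\eta)^t\bt(0)$. At $t=\lceil1/\eta\rceil$ we get $D(t)\ge(1-q\eta)^{2t}\to e^{-2q}$ as $\eta\to0$. The right side of \eqref{eq:claim} tends to the smaller value $e^{-1}$.

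\subsubsection{The two adjustments}
With indices starting at $1$, the bound reads $D(1)\le D(0)$ at $t=1$, which is false if $\bt(0)=\bt^*$ and $\sigma_z>0$. The bound also fails conditionally on the arrivals. To see this, modify the first example so that $b_1=b_2=1$ and $\alpha=1/2$. With positive probability, MD $1$ is active alone in each of the first $t$ rounds. The conditional mean of $\bt(t)$ is then $(1-(1-\eta)^t)\bm{u}$, whose norm tends to one.

\section{Conclusions}\label{sec:concl}
Three short lemmas give a convergence bound for energy harvesting OTA FL that accounts for path losses, empty rounds and cooldown weights. The counterexamples show that the bound of \cite{aygun} needs restrictions on both the path losses and the arrival rate. For equal path losses, we leave two questions unsettled. One is whether the extra term $2\eta\Gamma$ in Corollary~\ref{cor} is ever needed. The other is whether the original bound holds in the window where $M\alpha<1$ but $(1-\alpha)^M\le1/2$.

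\appendices
\section{}\label{app:ch}
We prove Lemma~\ref{lem:ch}. Fix an antenna $k$ and a symbol $n$, and put $u=\sum_{m\in\cS_t}h_{m,k}^n$ and $y=y_k^n$. Under the stated conditioning, $(u,y)$ is circularly symmetric Gaussian, with
\begin{align*}
\E|u|^2&=\sigma_h^2\bar\beta B_t,\qquad
\E[u^*y]=C\sigma_h^2\bar\beta\sum_m b_mw_m\Delta_m^n,\\
\E|y|^2&=C^2\sigma_h^2\bar\beta\sum_m b_mw_m^2|\Delta_m^n|^2+\sigma_z^2.
\end{align*}
Write $y=\gamma u+y'$ with $y'$ independent of $u$. As $|u|^2$ is exponential, we obtain the classical identity (see \cite{reed})
\[
\operatorname{Var}(u^*y)=|\gamma|^2(\E|u|^2)^2+\E|u|^2\,\E|y'|^2=\E|u|^2\,\E|y|^2.
\]
Entry $n$ of \eqref{eq:est} is the average of $K$ independent copies of $u^*y/(C\sigma_h^2\bar\beta)$. This gives the mean and, after summing over $n$, the variance \eqref{eq:var}.

The squared norm of the mean is at most $\sum_m w_mb_m^2\|\bD_m\|^2$. Since $\cn{\bD_m}\le\tau\eta G$, $w_m\le1$ and $C\ge p$,
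\[
\cn{\hD}^2\le\tau^2\eta^2G^2\Big(\sum_m w_mb_m^2+\frac{B_t^2}K\Big)+\nu B_t,
\]
which also holds in empty rounds. By \eqref{eq:sym}, $\E[\sum_m w_mb_m^2]\le\frac1M\sum_m b_m^2\le\E[B_t^2]/(M\alpha)$, and the lemma follows.

\section{}\label{app:many}
We prove case (iii) of Corollary~\ref{cor} by showing that \eqref{eq:main} then holds with $\rho=1$ and $\delta=0$. We compare the model with an earlier iterate, a standard device for correlated samples \cite{duchi}. Put $H=1+\ln M$ and $q=1-(1-\alpha)^M\ge1/2$, and define
\[
\ell_t=\tau\eta(t)G,\quad x_t=\mu\tau\eta(t),\quad v_t=\sqrt{(4+M/K)\ell_t^2+\nu}.
\]
Lemma~\ref{lem:ch} and $C(t)\ge p|\cS_t|$ give $\cn{\hD(t)}\le v_t$.

Let $r=\max_m c_m(t)$, $t_0=\max\{t-r,0\}$ and $d_t=\cn{\bt(t)-\bt(t_0)}$. For fixed $k$, the variable $(w_m(t)-q/M)\mathbf{1}\{r=k\}$ has mean zero by symmetry. It depends only on the arrivals from round $\max\{t-k,0\}$ onward, so it is independent of the model at the start of that round. Summing over $k$ gives
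\[
\E\big[(w_m(t)-q/M)\,\psi_m(\bt(t_0))\big]=0.
\]
Convexity and \eqref{eq:basic}, applied at both points, give $|\Ec[\psi_m(\bt(t))-\psi_m(\bt(t_0))]|\le Gd_t$. Since $\sum_m|w_m(t)-q/M|\le2$, it follows that
\[
\E\Big[\sum_m w_m(t)\psi_m(\bt(t))\Big]\ge\frac{q\mu}2D(t)-2G\,\E[d_t].
\]
The quadratic part of $\phi_m$ contributes another $q\mu D(t)/2$. As $2q\ge1$, \eqref{eq:step} yields
\begin{align}
D(t+1)&\le(1-x_t)D(t)+\tau(2\tau-1)\eta^2(t)G^2\nonumber\\
&\quad+v_t^2+4\ell_t\E[d_t].\label{eq:lag}
\end{align}

Fix a horizon $T$ and let $P_t=\prod_{a=t+1}^{T-1}(1-x_a)$ for $-1\le t<T$. This sequence is nondecreasing, and $P_t=P_{t_0-1}+\sum_{s=t_0}^tx_sP_s$. Multiply this identity by $d_t$. Use $d_t\le\sum_{s=t_0}^{t-1}v_s$ in the first term, and $x_sd_t\le2x_sG/\mu\le v_s$ in the others. We get $P_td_t\le2\sum_{s=t_0}^tP_sv_s$. Since $2\ell_t\le v_t$,
\begin{equation}\label{eq:amgm}
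4\ell_tP_td_t\le2\sum_{s=t_0}^t\big(P_sv_s^2+P_tv_t^2\big).
\end{equation}
An index $s\le t$ appears here with probability at most $\Pr\{R\ge t-s\}$, where $R$ is the maximum of $M$ independent geometric variables with mean $1/\alpha$. A sum of such a geometric number of independent unit exponentials is exponential with mean $1/\alpha$. By Jensen's inequality, $\E[R]$ is thus at most the expected maximum of $M$ of these exponentials, which is $\frac1\alpha\sum_{j=1}^M\frac1j\le H/\alpha$. Taking expectations in \eqref{eq:amgm} and summing over $0\le t<T$, we obtain
\[
\sum_tP_t\big(v_t^2+4\ell_t\E[d_t]\big)\le\Big(5+\frac{4H}\alpha\Big)\sum_tP_tv_t^2.
\]
By (iii), $5+4H/\alpha\le9H/\alpha\le M\alpha^2/4$. Finally,
\[
\frac{M\alpha^2}4v_t^2\le\Big(M\alpha+\frac{M^2\alpha^2}K\Big)\ell_t^2+M\alpha\nu\le V(t),
\]
because $\E[B_t]=M\alpha$. Unrolling \eqref{eq:lag} now gives \eqref{eq:main} at time $T$ with $\rho=1$ and $\delta=0$.

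\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017, pp. 1273--1282.
\bibitem{amiri} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, no. 8, pp. 5129--5143, 2021.
\bibitem{guler} B. G\"uler and A. Yener, ``Energy-harvesting distributed machine learning,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 320--325.
\bibitem{rahimi} H. Rahimi and D. Kalogerias, ``FedeRage: Provably convergent agnostic federated learning under general client drift,'' arXiv:2609.21057, 2026.
\bibitem{abrar} M. F. Ul Abrar and N. Michelusi, ``Biased federated learning under wireless heterogeneity,'' arXiv:2503.06078, 2025.
\bibitem{aygun} O. Ayg\"un, M. Kazemi, D. G\"und\"uz, and T. M. Duman, ``Over-the-air federated learning with energy harvesting devices,'' arXiv:2205.12869, 2022.
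\bibitem{hotafl} O. Ayg\"un, M. Kazemi, D. G\"und\"uz, and T. M. Duman, ``Hierarchical over-the-air federated edge learning,'' in \emph{Proc. IEEE ICC}, 2022.
\bibitem{bagci25} F. Bagci, B. Tegin, M. Kazemi, and T. M. Duman, ``Update estimation and scheduling for over-the-air federated learning with energy harvesting devices,'' arXiv:2501.18298, 2025.
\bibitem{bagci26} F. Bagci, B. Tegin, M. Kazemi, and T. M. Duman, ``Cluster-aware over-the-air federated learning with energy-harvesting devices: From global training to model personalization,'' arXiv:2608.01426, 2026.
\bibitem{nedic} A. Nedi\'c and D. P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol. 12, no. 1, pp. 109--138, 2001.
\bibitem{nguyen} L. M. Nguyen \emph{et al.}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{Proc. ICML}, 2018.
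\bibitem{reed} I. S. Reed, ``On a moment theorem for complex Gaussian processes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, no. 3, pp. 194--195, 1962.
\bibitem{duchi} J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, vol. 22, no. 4, pp. 1549--1578, 2012.
\end{thebibliography}
\end{document}
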